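# On the Number of Bits Needed to Find the Optimal Partition When the Rim Data Are Divided

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two parties know the matrix of a linear program with $n$ variables. One of them knows the right-hand sides, and the other knows the objective coefficients. If the matrix has integer entries of magnitude at most $2^L$, it is shown that they can find the optimal partition, for arbitrary real rim data, by a deterministic exchange of $O(n\log(nL))$ bits. Each party can then compute its half of an exact, strictly complementary solution. Every matrix requires at least $n$ bits, while the decoupling principle alone gives $O(n^2)$. Only communication is counted: our local computations are not polynomial-time.

For convex quadratic programs, we determine exactly when the decoupling principle holds, and show that otherwise no bounded deterministic exchange works for real data. When all data are integers of magnitude at most $2^L$, a randomized exchange of $O(n\log(nL))$ bits finds the optimal partition with high probability. This is optimal in the worst case for $L\ge n$, whereas a deterministic exchange can require order $nL$ bits.

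**Keywords:** linear programming, optimal partition, decoupling principle, central path, communication complexity, quadratic programming, computational economics.

## 1 Introduction and Background

We study the pair of linear programs

$$\min\{c^Tx : Ax=b,\ x\ge 0\},\qquad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\},$$

in which $A$ is $m\times n$ of rank $m$, and $n\ge2$. An index set used as a subscript selects coordinates or columns, $e_j$ is a unit vector, and $\mathbf 1$ is a vector of ones. The *rim* is $r=(b,c)$, and it is *solvable* if an optimal solution exists. A solvable rim has a strictly complementary solution. The supports $B$ of $x$ and $N$ of $s$ are the same for all such solutions, and $(B|N)$ is the *optimal partition* [22].

Greenberg, Holder, Roos and Terlaky [11] computed the dimension of the set of rim perturbations that preserve this partition. They built on Greenberg's *decoupling principle* [10], whose global form is that the rims with optimal partition $(B|N)$ form the product $U_B\times V_B$, where

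$$U_B=\{A_Bx_B : x_B>0\},\qquad V_B=\{A^Ty+s : s_B=0,\ s_N>0\}. \tag{1}$$

The principle has an economic meaning. Suppose the technology $A$ is public, one party knows the resources $b$, and another knows the costs $c$. If they are told the optimal partition, each can check it without the other. The first can then compute optimal levels, and the second optimal prices. We ask how much they must say to each other to *find* the partition. (For the role of such questions in economics, see [21].)

We use the standard model of communication [17]. A *protocol* is a binary tree. At each inner node one party sends a bit that depends only on its own data, and each leaf is labeled with an answer. The cost is the depth of the tree, and local computation is free. The rims that reach a given leaf form a product set. A *randomized* protocol is a tree drawn by coins that both parties see.

We know of no earlier study of this division of the data, but two bounds follow from standard arguments. The first party can name the cell containing $b$ in the arrangement of hyperplanes spanned by columns of $A$. With the reply, this costs $O(m^2\log n+n)$ bits. Alternatively, (1) divides the solvable rims into $2^n$ product sets, so the method of Aho, Ullman and Yannakakis [1] gives $O(n^2)$ bits. Both bounds are at least quadratic when $m$ is proportional to $n$. For general divisions into product sets, the square in the second bound is essentially necessary [2, 9].

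Work on distributed linear programming [4, 7, 8, 26] treats a different division, in which the constraints themselves are private. General point location [14] finds the partition with $n^{2+o(1)}$ linear sign queries on the rim, which is again quadratic.

This paper shows that, for an integer matrix, finding the optimal partition costs only a logarithmic factor more than stating it. If the entries have magnitude at most $2^L$, then $O(n\log(nL))$ bits suffice for all real $b$ and $c$ (Theorem 2.1). We then turn to convex quadratic programs. Theorem 3.1 characterizes the decoupling principle, and Theorem 3.2 shows that randomization can replace it when all data are integers of magnitude at most $2^L$.

The proof does not follow the central path step by step. The local norms along the central paths of *all* rims form a nested family, and we search that family by bisection. Several ingredients are borrowed:

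- the replacement of real data by equivalent integers, as in Frank and Tardos [6];
- the near monotonicity of the central path, due to Vavasis and Ye [25];
- the identification of the partition from a central point, as in [15, 22];
- the alternative between a heavy ball and a good split, and hashing by random projections, from nearest neighbor search [5, 16];
- the halving and weighted majority rules [18].

## 2 Linear Programs

In this section $A$ has integer entries of magnitude at most $2^L$, with $L\ge1$. An example shows why the first party cannot just summarize its data.

**Example:** Let $n=2k+2$, and minimize $\sum_i\gamma_iu_i+t^++t^-$ over nonnegative variables satisfying

$$u_i+v_i=b_i\quad(i=1,\dots,k),\qquad \sum_i u_i-t^++t^-=b_0,$$

where $b_1,\dots,b_k>0$. The second party chooses a set $S$ and puts $\gamma_i=-2$ on $S$ and $\gamma_i=2$ elsewhere. At the optimum, $u_i=b_i$ on $S$ and $u_i=0$ elsewhere. Thus $t^+>0$ exactly when $\sum_{i\in S}b_i>b_0$. There are $2^{\Omega(k^2)}$ such threshold functions of $S$ [20]. If the first party speaks only once, before hearing anything, it must therefore send $\Omega(n^2)$ bits. □

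With interaction, nearly linear communication suffices for every matrix of moderate bit length.

**Theorem 2.1** *Let $A$ have rank $m$ and integer entries of magnitude at most $2^L$.*

1. *There is a deterministic protocol of cost $O(n\log(nL))$ that, for every $b\in\mathbb R^m$ and $c\in\mathbb R^n$, finds the optimal partition or reports that the rim is not solvable. The implied constant is absolute.*
2. *Every deterministic protocol for this task has cost at least $n$.*

The proof uses five lemmas. Call a number *moderate* if its magnitude is at most $2^{(nL)^{O(1)}}$. We use two consequences of Cramer's rule [23, Chapter 10]. In dimension $O(n)$, a cone generated by moderate integer vectors has a linear description with moderate integer coefficients. Also, a solvable system of equations and weak or strict inequalities with moderate integer coefficients has a rational solution with moderate numerators and a moderate common denominator. The latter holds however many inequalities there are.

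**Lemma 2.1** *For every real $b$ there is a moderate integer vector that belongs to exactly the same sets $U_B$. The same holds for $c$ and the sets $V_B$.*

**Proof:** Each $U_B$ is the relative interior of a cone generated by columns of $A$. Membership therefore depends only on the signs of finitely many linear forms with moderate integer coefficients. Collect these forms for all $B$, and prescribe the signs that they have at $b$. This homogeneous system is solvable, so it has a moderate integer solution. The set $V_B$ is the relative interior of the cone generated by the rows of $A$, their negatives, and the $e_j$ with $j\in N$, so the same argument applies. □

Each party can make this replacement privately. It is therefore enough to treat the finite set $\mathcal R$ of solvable integer rims whose entries obey the bound in Lemma 2.1.

We say that $z=(x,s)\in\mathbb R^{2n}$ *represents* $(b,c)$ if $Ax=b$ and $A^Ty+s=c$ for some $y$. This relation is linear, every rim has a representation, and the rims represented by $z=0$ form a subspace of dimension $m$. The optimal solutions are the nonnegative representations with $x^Ts=0$.

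If $z$ represents the zero rim, then $x^Ts=0$. We use only $x^Ts\ge0$, in the following form:

$$z-z'\text{ represents }0\quad\Longrightarrow\quad x^Ts'+s^Tx'\le x^Ts+x'^Ts'. \tag{2}$$

By the second consequence of Cramer's rule, there is a moderate $\rho\ge1$ such that each $r\in\mathcal R$ has a strictly complementary solution $z^*=z^*(r)$ whose nonzero entries lie in $[1/\rho,\rho]$. Fix the parameters

$$M=2^{12},\quad \Gamma=8n,\quad \theta=\frac1{8nM},\quad \eta=\frac{\theta}{2\Gamma^2},\quad \lambda=\frac{\eta}{nM\Gamma^2},\quad R=\frac{5n^2\rho}{\theta}.$$

For $r\in\mathcal R$ and $0<\tau\le R$, let $z(r,\tau)=(x,s)$ be the positive vector such that

$$z(r,\tau)-\tau\mathbf 1\ \text{ represents } r,\qquad x_js_j=\tau R\quad(j=1,\dots,n).$$

To see that it exists, take a rim represented by $z^*+\tau\mathbf 1$. That rim has a positive representation, so it has a central path [22], and $z(r,\tau)$ is the point of that path with parameter $\tau R$. Below, inequalities, absolute values and quotients of vectors are taken coordinatewise.

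**Lemma 2.2** *Let $p,r\in\mathcal R$, $0<\tau'\le\tau\le R$, $z=z(r,\tau)$ and $z^*=z^*(r)$.*

1. *$x^Ts^*+s^Tx^*+\tau\|z\|_1\le3n\tau R$. In particular, every entry of $z$ lies in $[\tau/(3n),\,3nR]$.*
2. *$\dfrac{\tau'}{6n\tau}\,z\le z(r,\tau')\le6n\,z$.*
3. *If $p-r$ has a representation $\delta$ with $|\delta|\le z/2$, then $z/\Gamma\le z(p,\tau)\le\Gamma z$.*

**Proof:** Apply (2) to $z$ and $z^*+\tau\mathbf 1$. The left side is the expression in 1. The right side is

$$n\tau R+\tau\|z^*\|_1+n\tau^2\le3n\tau R. \tag{3}$$

Thus $\|z\|_1\le3nR$, and the lower bound on the entries follows from $x_js_j=\tau R$.

For 2, put $z'=z(r,\tau')$ and $z''=z'+(\tau-\tau')\mathbf 1$. Then $z-z''$ represents 0, and statement 1 gives

$$x''^Ts''\le n\tau'R+\tau\|z'\|_1+n\tau^2\le5n\tau R.$$

By (2), $s_jx'_j\le 6n\tau R=6n\,s_jx_j$. Hence $x'\le6nx$, and similarly $s'\le6ns$. The lower bound follows from $x'_js'_j=\tau'R$.

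For 3, put $\tilde z=z+\delta$ and $\bar z=z(p,\tau)$. Their difference represents 0, and $z/2\le\tilde z\le3z/2$. By (2),

$$\tfrac12s_j\bar x_j\le\tilde s^T\bar x+\tilde x^T\bar s\le(\tfrac94+1)n\tau R\le4n\,s_jx_j.$$

Hence $\bar x\le8nx$, and similarly $\bar s\le8ns$. The lower bound follows from $\bar x_j\bar s_j=x_js_j$. □

Let $\tau_k=2^{-k}R$, and let $K$ be the least integer with $\tau_K<1/(72n^3\rho^2R)$. For $0\le k\le K$ and any rim vector $v$, define

$$\|v\|_{r,k}=\min\bigl\{\|\delta/z(r,\tau_k)\|_2 : \delta\text{ represents }v\bigr\}.$$

This is a quotient of a Euclidean norm, and its kernel has dimension $m$. It therefore equals $\|\Phi v\|_2$ for some linear map $\Phi$ from $\mathbb R^{m+n}$ to $\mathbb R^n$. The next lemma contains what the search needs to know about these seminorms.

**Lemma 2.3** *The following hold for all $p,r\in\mathcal R$.*

1. *$\|v\|_{r,k}\le\Gamma\|v\|_{r,K}$, and $\|v\|_{r,k+1}\le2\Gamma\|v\|_{r,k}$ for $k<K$.*
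2. *If $\|p-r\|_{r,k}\le1/2$, then each of $\|\cdot\|_{p,k}$ and $\|\cdot\|_{r,k}$ is at most $\Gamma$ times the other.*
3. *$\|p-r\|_{r,0}\le\theta$.*
4. *If $\|p-r\|_{r,K}\le1/2$, then $p$ and $r$ have the same optimal partition.*
5. *There is a set $\mathcal C\subseteq\mathcal R$ with $\log|\mathcal C|=O(n\log(nL))$ such that every $r\in\mathcal R$ has some $\hat r\in\mathcal C$ with $\|\hat r-r\|_{r,K}\le\lambda$.*

**Proof:** Statements 1 and 2 follow from parts 2 and 3 of Lemma 2.2.

For 3, represent $p-r$ by $z^*(p)-z^*(r)$, whose entries have magnitude at most $\rho$. The entries of $z(r,R)$ are at least $R/(3n)$, so the seminorm is at most $3n\sqrt{2n}\,\rho/R\le\theta$.

For 4, let $\tau=\tau_K$ and $(x,s)=z(r,\tau)$. If $j\in B$, part 1 of Lemma 2.2 gives $s_j\le3n\tau R\rho$, so $x_j\ge1/(3n\rho)$. If $j\in N$, it gives $x_j\le3n\tau R\rho$. The ratio of these two bounds exceeds $\Gamma$, by the choice of $K$. The same bounds hold for $p$ and its own partition, while $z(p,\tau)$ and $z(r,\tau)$ agree within a factor $\Gamma$. Hence no index can be in $B$ for one rim and in $N$ for the other.

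For 5, divide $[\tau_K/(3n),3nR]$ into intervals whose endpoints have ratio at most $1+\lambda/(2n)$. Since $2^K$ is moderate and $1/\lambda$ is polynomial in $n$, we need only $(nL)^{O(1)}$ intervals. Classify the rims in $\mathcal R$ by the intervals that contain the $2n$ entries of $z(r,\tau_K)$, and let $\mathcal C$ contain one rim from each class. If $\hat r$ and $r$ are in the same class, then $z(\hat r,\tau_K)-z(r,\tau_K)$ represents $\hat r-r$. Each of its entries is at most $\lambda/(2n)$ relative to $z(r,\tau_K)$, which gives the bound. □

We call the members of $\mathcal C$ *candidates*. The set $\mathcal C$ and its seminorms depend only on $A$, so both parties know them. From now on, $r$ is the rim that the parties hold, and $\hat r$ is its candidate, which neither of them knows. Statements 1 and 5 give

$$\|\hat r-r\|_{r,k}\le\Gamma\lambda\le\tfrac12\qquad(0\le k\le K). \tag{4}$$

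The next lemma provides a short fingerprint of the rim.

**Lemma 2.4** *Let $\|\cdot\|$ be one of the seminorms above, and let $\alpha>0$. There is a random linear function $f$ of the rim with these properties.*

1. *$|f(v)|\le\|v\|/\alpha$ for all $v$.*
2. *For each $v$ with $\|v\|\ge nM\alpha$, the probability that $f(v)$ is within 4 of a multiple of $M$ is at most $1/256$.*

**Proof:** Take $f(v)=g^T\Phi v/(\alpha\sqrt n)$, with $g$ uniform on $[-1,1]^n$. Property 1 is the Cauchy–Schwarz inequality. For 2, some entry of $\Phi v$ has magnitude at least $\|v\|/\sqrt n$. Given the other entries of $g$, the value $f(v)$ is uniform on an interval of length $\ell\ge M$. The part of that interval within 4 of a multiple of $M$ has length at most $8(\ell/M+1)\le16\ell/M=\ell/256$. □

To *announce* $f$, the parties send $\lfloor f(b,0)\rfloor$ and $\lfloor f(0,c)\rfloor$ modulo $M$, using 24 bits in all. Let $t$ be the sum of the two messages, so $f(r)\in[t,t+2)$ modulo $M$. We say that a rim $q$ *agrees* with the announcement if $f(q)\in[t-1,t+3]$ modulo $M$. Every $q$ with $|f(q-r)|\le1$ agrees. If $q$ and $q'$ both agree, then $f(q-q')$ is within 4 of a multiple of $M$.

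A *proximity test* at $(p,k)$, for $p\in\mathcal C$, is an exchange that ends with the answer *near* or *far*. The answer is *wrong* if it is *far* when $\|r-p\|_{p,k}\le2\theta$, or *near* when $\|r-p\|_{p,k}>1/4$. The following lemma is one step of the search.

**Lemma 2.5** *Suppose both parties know nonnegative weights on $\mathcal C$ with total $W>0$. Using one proximity test and at most 24 more bits, they can either propose one candidate, or mark candidates of total weight at least $W/4$. Unless the answer to the test is wrong, a proposed candidate has the same optimal partition as $r$, and $\hat r$ is not marked.*

**Proof:** Call $(p,k)$ *heavy* if $p\in\mathcal C$ and the candidates $q$ with $\|q-p\|_{p,k}\le\theta$ have weight at least $W/2$. Every pair $(p,0)$ is heavy, by statement 3 of Lemma 2.3. The parties choose a heavy pair with $k$ as large as possible, breaking ties by a fixed rule, and perform the proximity test there. There are three cases.

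*The answer is far.* They mark the candidates with $\|q-p\|_{p,k}\le\theta$, which have weight at least $W/2$. Suppose $\hat r$ is marked. Two applications of statement 2 of Lemma 2.3, together with (4), give

$$\|\hat r-r\|_{p,k}\le\Gamma\|\hat r-r\|_{\hat r,k}\le\Gamma^2\|\hat r-r\|_{r,k}\le\Gamma^3\lambda\le\theta.$$

Then $\|r-p\|_{p,k}\le2\theta$, so the answer was wrong.

*The answer is near, and $k=K$.* They propose $p$. Unless the answer is wrong, statement 4 of Lemma 2.3 shows that $p$ and $r$ have the same partition.

*The answer is near, and $k<K$.* Let $I$ be the set of candidates $q$ with $\|q-p\|_{p,k}\le1/2$. If $q\in I$ and $\|q'-q\|_{p,k}\le\eta$, then

$$\|q'-q\|_{q,k+1}\le2\Gamma\|q'-q\|_{q,k}\le2\Gamma^2\eta=\theta.$$

The pair $(q,k+1)$ is not heavy. Hence, for each $q\in I$, the candidates within $\eta$ of $q$ in $\|\cdot\|_{p,k}$ have weight less than $W/2$.

Apply Lemma 2.4 to $\|\cdot\|_{p,k}$ with $\alpha=\Gamma^2\lambda$, so that $nM\alpha=\eta$. Say that an ordered pair $(q,q')\in I\times I$ *collides* if $f(q-q')$ is within 4 of a multiple of $M$. Give each pair the product of its two weights. The expected weight of the colliding pairs is at most

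$$W\left(\frac W2+\frac W{256}\right)<\left(\frac{3W}4\right)^2.$$

The parties fix an $f$ for which the weight of the colliding pairs is at most its expectation. This choice uses only public information.

They announce $f$, and mark every candidate except the members of $I$ that agree. Any two unmarked candidates collide. Their total weight is therefore less than $3W/4$, whatever the announcement is.

Finally, suppose the answer was not wrong, so $\|r-p\|_{p,k}\le1/4$. Statement 2 of Lemma 2.3 and (4) give $\|\hat r-r\|_{p,k}\le\Gamma^2\lambda=\alpha\le1/4$. Thus $\hat r\in I$ and $|f(\hat r-r)|\le1$, so $\hat r$ is not marked. □

**Proof of Theorem 2.1:** Each party first says whether its own program is feasible. If both are, the rim is solvable, and they replace their data as in Lemma 2.1.

Decoupling now supplies a proximity test that is never wrong. A representation $(\delta x,\delta s)$ of $(\delta b,\delta c)$ imposes separate conditions on $\delta x$ and on $\delta s$. Hence

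$$\|(\delta b,\delta c)\|_{p,k}^2=\|(\delta b,0)\|_{p,k}^2+\|(0,\delta c)\|_{p,k}^2.$$

For $(\delta b,\delta c)=r-p$, each party can evaluate one term on the right. It sends one bit saying whether that term is at most $(2\theta)^2$, and the answer is *near* if both terms are. Since $2\sqrt2\,\theta\le1/4$, the answer is not wrong.

Give every candidate weight 1. Apply Lemma 2.5 repeatedly, setting the weights of marked candidates to 0, and stop at the first proposal. The weight of $\hat r$ remains 1, while each marking step multiplies the total by at most $3/4$. A proposal therefore occurs within $1+\log_{4/3}|\mathcal C|$ steps, and its partition is that of $r$. Each step costs at most 26 bits, which proves statement 1.

For statement 2, the sets in (1) are nonempty for every $B\subseteq\{1,\dots,n\}$. All $2^n$ partitions occur, so the protocol has at least $2^n$ leaves. □

The first corollary says that these finitely many bits settle the real problem exactly.

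**Corollary 2.1** *Let $A$ be as in Theorem 2.1, and let the real rim be solvable. After $O(n\log(nL))$ bits, the first party knows the primal optimality region and the second knows the dual optimality region. Each can choose its half of a strictly complementary solution without further communication.*

Indeed, the regions are $\{x\ge0:Ax=b,\ x_N=0\}$ and $\{(y,s):A^Ty+s=c,\ s\ge0,\ s_B=0\}$, and each involves only one party's data.

**Corollary 2.2** *For every matrix of full row rank with entries in $\{0,1,-1\}$, the least cost of a deterministic protocol for the optimal partition lies between $n$ and $O(n\log n)$.* □

No unimodularity is needed. For example, the corollary covers multicommodity flow in a known network, when one party has real demands and capacities and the other has real costs.

## 3 Quadratic Programs

We turn to the program

$$\min\{c^Tx+\tfrac12x^TQx : Ax=b,\ x\ge0\},$$

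where both parties know $A$ and the symmetric, positive semi-definite matrix $Q$. Now $z=(x,s)$ *represents* $(b,c)$ if

$$Ax=b\quad\text{and}\quad A^Ty+s-Qx=c\ \text{ for some }y.$$

The optimal solutions are again the nonnegative representations with $x^Ts=0$. The vector $Qx$ is the same for all of them, and every optimal $x$ is complementary to every optimal $s$. The optimal partition is $(B|T|N)$, where $B$ and $N$ are the largest supports of optimal $x$ and $s$, and $T$ contains the remaining indexes. A *maximal* solution attains both supports [3].

**Example:** Minimize $c_1x_1+c_2x_2+\frac12(x_1^2+x_2^2)$ subject to $x_1+x_2=b$ and $x\ge0$, where $b>0$. The representation with $x=(b,0)$ and $s_1=0$ has $s_2=c_2-c_1-b$. Thus index 2 is in $B$, $T$ or $N$ according as $c_2-c_1$ is less than, equal to, or greater than $b$. Finding the partition requires comparing two private numbers. □

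At $b=1$ and $c=(0,1)$, the perturbations that preserve the partition are those with $\delta b=\delta c_2-\delta c_1$. They form a space of dimension 2, while those that change only $b$, or only $c$, have dimensions 0 and 1. These dimensions are therefore not always additive, contrary to Theorem 3.1(2) in the 1996 version of [11]. We do not use that statement.

The next theorem shows that such a comparison is present in every quadratic program outside a narrow class.

**Theorem 3.1** *Let $A$ have rank $m$ and integer entries of magnitude at most $2^L$, and let $Q$ be real, symmetric and positive semi-definite. The following are equivalent.*

1. *For each partition, the rims having that optimal partition form a product set in $\mathbb R^m\times\mathbb R^n$.*
2. *Some deterministic protocol of finite cost finds the optimal partition for all solvable real rims.*
3. *Some such protocol has cost $O(n\log(nL))$.*
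4. *$Qe_j$ is in the range of $A^T$ whenever $Ae_j\ne0$.*

**Proof:** Assume 4. Let $Z$ index the zero columns of $A$, and let $J$ index the others. Vectors in the range of $A^T$ vanish on $Z$, so $Q_{ZJ}=0$. Also, $Q_{JJ}x_J$ is always in the range of $A_J^T$. The conditions for a representation therefore separate into those of the linear program with data $(A_J,b,c_J)$ and the equation $s_Z=c_Z+Q_{ZZ}x_Z$. The partition of $Z$ depends only on $c_Z$, and the second party can send it in $2|Z|$ bits. Now (1) gives 1, and Theorem 2.1 gives 3, which implies 2.

Either of 1 and 2 gives a cover of the solvable rims by finitely many product sets, in each of which all solvable rims have the same partition. We show that this is impossible if 4 fails.

Choose $j$ with $Ae_j\ne0$ and $Qe_j$ outside the range of $A^T$. Choose a column basis $B$ of $A$ containing $j$, and let $N$ be its complement. The reduced cost map

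$$\pi(v)=v_N-A_N^T(A_B^T)^{-1}v_B$$

is onto, and its kernel is the range of $A^T$. Hence $h=\pi(Qe_j)$ has an entry $h_i\ne0$. Choose $\sigma\in\mathbb R^N$ with $\sigma_i=0$ and $\sigma_l>|h_l|$ for $l\ne i$. Let $x^0$ be the indicator vector of $B$. For $\alpha,\beta\in(0,1)$, put

$$x(\alpha)=x^0+\alpha e_j,\qquad b(\alpha)=Ax(\alpha),$$

and choose $c(\beta)$ so that $\pi(c(\beta)+Qx^0)=\sigma-\beta h$. The rim $(b(\alpha),c(\beta))$ has a representation with

$$x=x(\alpha),\qquad s_B=0,\qquad s_N=\sigma+(\alpha-\beta)h.$$

If $(\alpha-\beta)h_i>0$, this solution is strictly complementary, so the partition is $(B|\emptyset|N)$. If $\alpha=\beta$, the solution is optimal and $s_i=0$. Every optimal solution then has the same $Qx$ and has $s_B=0$, so it has the same $s$. The partition in this case is therefore not $(B|\emptyset|N)$.

Two rims $(b(\alpha),c(\alpha))$ and $(b(\beta),c(\beta))$ with $\alpha\ne\beta$ must lie in the same member of the finite cover. That member also contains both mixed pairs, one of which has partition $(B|\emptyset|N)$. This is a contradiction. □

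In words, decoupling holds only when the program splits into a linear program and a problem that the second party can solve alone. The search of Section 2 nevertheless extends to every convex quadratic program with integer data, because only the proximity test and Lemma 2.1 used decoupling.

For the rest of this section, $A$ and $Q$ have integer entries of magnitude at most $2^L$, and $\mathcal R$ is the set of solvable integer rims with entries of magnitude at most $2^L$. We check the facts on which Section 2 relied.

- If $z$ represents 0, then $x^Ts=x^TQx\ge0$. Thus (2) holds.
- Every rim has a representation, and the rims represented by $z=0$ form a subspace of dimension $m$.
- A rim with a positive representation has a central path [19].
- Each $r\in\mathcal R$ has a maximal solution $z^*$ with nonzero entries in $[1/\rho,\rho]$, for a moderate $\rho$. Indeed, once the supports are prescribed, the conditions are linear.

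Define $z(r,\tau)$ and the seminorms as before. Lemma 2.2 holds with the same proof. So does Lemma 2.3, except that statement 4 used strict complementarity. The following lemma repairs this.

**Lemma 3.1** *The integer $K$ can be chosen, with $2^K$ moderate, so that all of Lemma 2.3 holds for quadratic programs.*

**Proof:** Let $r\in\mathcal R$ have partition $(B|T|N)$, and let $z=z(r,\tau)$ with $\tau\le1$. Part 1 of Lemma 2.2 shows that the entries of $x_N$ and $s_B$ are at most $3n\tau R\rho$. Hence the entries of $x_B$ and $s_N$ are at least $1/(3n\rho)$.

The vector $(u,w)=z-z^*-\tau\mathbf 1$ represents 0. Expanding $u^Tw$ and dropping the nonpositive cross terms leaves the left side of (3). Thus

$$u^TQu=u^Tw\le3n\tau R,\qquad\text{so}\qquad\|Qu\|_2^2\le3n\tau R\,\|Q\|_2.$$

Consider the linear system

$$A\bar x=b,\quad A^T\bar y+\bar s-Q\bar x=c,\quad \bar x,\bar s\ge0,\quad \bar x_N=0,\quad \bar s_B=0,\quad Q\bar x=Qx^*.$$

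It is satisfied by $z^*$. Every solution has $(\bar x-x^*)^T(\bar s-s^*)=0$, so $\bar x^T\bar s=\bar x^Ts^*+\bar s^Tx^*=0$. Every solution is therefore optimal.

The point $z-\tau\mathbf 1$, with a suitable $y$, violates this system by at most a moderate multiple of $\sqrt\tau$. Hoffman's error bound [13] has a moderate constant for this integer coefficient matrix [23, Chapter 10]. Hence $z$ is within $\rho_1\sqrt\tau$ of an optimal solution, where $\rho_1$ is moderate and independent of $r$. It follows that $x_j\le\rho_1\sqrt\tau$ for $j\notin B$, and $s_j\le\rho_1\sqrt\tau$ for $j\notin N$.

Choose the least $K$ with $\tau_K\le1$ and $\Gamma\rho_1\sqrt{\tau_K}<1/(3n\rho)$. Two rims whose points $z(\cdot,\tau_K)$ agree within a factor $\Gamma$ then have the same $B$ and the same $N$, which proves statement 4. Statement 5 requires only that $2^K$ be moderate. □

Lemmas 2.4 and 2.5 use only Lemma 2.3 and the Euclidean form of the seminorms, so they also hold. We can now determine the worst-case cost of the quadratic problem.

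**Theorem 3.2** *Consider solvable convex quadratic programs in which $A$ has rank $m$, and $A$, $Q$, $b$ and $c$ have integer entries of magnitude at most $2^L$.*

1. *For every $A$ and $Q$, there is a randomized protocol of cost $O(n\log(nL))$ that finds the optimal partition with probability at least $1-2^{-n}$ on each rim.*
2. *For every even $n$ and $L\ge2$, there are 0-1 matrices $A$ and $Q$ for which every deterministic protocol costs at least $nL/2$ bits, and every randomized protocol with error at most $1/3$ costs at least $(n/2)\log_2L-O(n)$ bits.*

**Proof:** For a proximity test at $(p,k)$, the parties draw $f$ from Lemma 2.4 with the seminorm $\|\cdot\|_{p,k}$ and $\alpha=2\theta$. They announce $f$, and answer *near* if $p$ agrees. If $\|r-p\|_{p,k}\le2\theta$, then $p$ always agrees. If $\|r-p\|_{p,k}>1/4=nM\alpha$, then $p$ agrees with probability at most $1/256$, since $r$ always agrees. The test thus costs 24 bits and is wrong with probability at most $1/256$.

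Give every candidate weight 1, and apply Lemma 2.5 exactly

$$D=\lceil20\log_2|\mathcal C|\rceil+30n$$

times, with fresh coins each time. After a marking step, halve the weights of the marked candidates. After a proposal, record one vote for the partition of the proposed candidate. The output is the partition with the most votes.

Let $E$ be the number of wrong tests and $V$ the number of votes. The final weight of $\hat r$ is at least $2^{-E}$, and each marking step multiplies the total weight by at most $7/8$. Hence

$$2^{-E}\le|\mathcal C|\,(7/8)^{D-V},\qquad\text{so}\qquad D-V\le6(\log_2|\mathcal C|+E).$$

If $E\le D/30$, then $V\ge D/2>2E$. At most $E$ votes are incorrect, so the output is correct. With $a=\lceil D/30\rceil\ge n$, the probability that $E\ge a$ is at most

$$\binom Da256^{-a}\le\left(\frac{30e}{256}\right)^a\le2^{-n}.$$

The cost is at most $48D$ bits, which proves statement 1.

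For statement 2, take $m=n/2$ independent copies of the example, each with $c_1=0$. Write $i,j\in\{1,\dots,\Lambda\}^m$ for the right-hand sides and the second costs, where $\Lambda=2^L$. The partition determines the sign of every $i_t-j_t$. In particular, it determines whether $i=j$. The $\Lambda^m$ rims with $i=j$ must therefore reach different leaves of a deterministic protocol, which gives the bound $mL$.

For randomized protocols we use the discrepancy method [17], with Hilbert's inequality as in [24]. Let $G$ be the $\Lambda\times\Lambda$ matrix with zero diagonal and other entries $1/(k-l)$. Hilbert's inequality [12] says that $\|G\|_2\le\pi$. The sum of the magnitudes of the entries is

$$\Sigma=2\sum_{d=1}^{\Lambda-1}\frac{\Lambda-d}{d}\ge2\Lambda(\ln\Lambda-1).$$

Give $(i,j)$ the probability $\mu(i,j)=|G^{\otimes m}_{ij}|/\Sigma^m$, and let $\chi(i,j)=\prod_t\operatorname{sign}(i_t-j_t)$. Then $\mu\chi=G^{\otimes m}/\Sigma^m$. Since $\|G^{\otimes m}\|_2\le\pi^m$, the sum of $\mu\chi$ over any product set has magnitude at most $(\pi\Lambda/\Sigma)^m$.

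A randomized protocol of cost $\kappa$ and error at most $1/3$ has a choice of coins for which it computes $\chi$ with error at most $1/3$ under $\mu$. Summing over its leaves gives

$$\frac13\le2^\kappa\left(\frac{\pi}{2L\ln2-2}\right)^m.$$

Hence $\kappa\ge m\log_2L-O(m)$. □

The first party can always send $b$ in $O(nL)$ bits, so the theorem gives matching bounds.

**Corollary 3.1** *Let $n$ be even and $L\ge n$. For the integer programs of Theorem 3.2, the worst-case cost of finding the optimal partition is $\Theta(nL)$ for deterministic protocols, and $\Theta(n\log L)$ for randomized protocols with error at most $1/3$.* □

## 4 Concluding Comments

The decoupling principle says that an optimal partition can be checked by two parties separately. For linear programs with integer matrices of polynomial bit length, it can also be found with nearly the least possible communication, however many digits the rim has. The product structure alone does not explain this. The proof also uses the central path, which organizes all rims into nested neighborhoods with only $2^{O(n\log(nL))}$ classes at the finest level. For quadratic programs the neighborhoods remain, but they need not be products. This accounts for the need to randomize and for the dependence on the precision of the rim.

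Three questions remain. First, our protocol keeps weights on exponentially many candidates, and we do not know whether polynomial-time parties can match its cost. Second, for an arbitrary real matrix we do not improve on the bounds in Section 1, so the dependence on $\log L$ in Theorem 2.1 may be removable. Third, the lower bound of $n$ bits counts degenerate partitions. If only an optimal basis is wanted and $m$ is much smaller than $n$, a cost near $m\log n$ may be possible.
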